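# Identifying Latent Subgraphs of Nonlinear Dynamical Systems: A Graphical Characterization of Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic dynamical systems with 1-step functional dependencies whose latent processes carry no exogenous noise. We determine what the observed law reveals about the latent subgraph when the mechanisms are unknown generic analytic functions. A combinatorial reduction assigns a *core* to each directed graph, and generic systems with the same observed law have isomorphic cores. This holds for any number of latent nodes, with cycles, delays and redundant states allowed. Conversely, graphs with isomorphic cores carry generic systems with the same law. We prove the converse for all graphs in the time-varying model, and for all structurally controllable graphs in the time-invariant model. In particular, a single observed process can determine an arbitrarily large cyclic latent network.

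## 1 Introduction

A recording of a few brain regions or economic indicators covers only part of a larger network. Two questions then arise: which observed processes influence each other directly, and how is the unobserved part wired?

Salehkaleybar, Etesami and Kiyavash [1] answered the first question for nonlinear systems whose latent processes evolve without noise. They closed by asking whether the connections in the latent subgraph can also be recovered. The difficulty is already visible in a linear model with one observed process:

$$X(t+1)=aX(t)+c^{\top}Z(t)+\omega(t+1),\qquad Z(t+1)=bX(t)+AZ(t).$$

A change of basis for $Z$ leaves the law of $X$ unchanged. If $A$ has distinct real eigenvalues, one such change erases every edge between distinct latent nodes. There is no independent latent noise to single out the true coordinates.

Much of the later and related work concerns linear models or trees. Geiger et al. [2] identify the observed block of a non-Gaussian autoregression. Latent polytrees are recovered in [3]. For autoregressions with an acyclic latent part, [4] recovers certain tree-structured networks and searches for minimal networks in other cases. The result closest in spirit to ours is due to Dai et al. [5], who characterize distributional equivalence of linear non-Gaussian models with latent variables and cycles. Their analysis rests on independent noise sources.

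Nonlinear results use other information. Lachapelle et al. [6] and Fu et al. [7] consider noisy latent processes, with an injective observation map or operator. Vizuete and Hendrickx [8] take the graph as known, and Albertini and Sontag [9] take the activation function as known. For unknown node functions, Filom et al. [10] derive differential constraints on feedforward compositions and characterize the functions computed by trees.

In this paper we characterize which graphs can be told apart in the model of [1]. The core plays the role that the skeleton and v-structures play for fully observed acyclic models, and genericity plays the role of faithfulness. We assume neither sparsity nor a bound on the number of latent nodes.

Three existing tools enter the proof. The counting function behind the core comes from the theory of path matroids [11] and is a predimension in the sense of Hrushovski [12]. We use Johnson's differential structure on Kähler differentials [13]. The growth argument in Lemma 5 is a standard one for characteristic varieties [14].

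Section 2 defines the model and the core. Section 3 proves the characterization and specializes it to systems with self-loops. Section 4 gives examples, and Section 5 concludes.

## 2 Problem Definition

### 2.1 Notations

A directed graph $\mathcal G$ has a set $O$ of $n$ observed nodes and a set $L$ of $m$ latent nodes. Self-loops are allowed, and $\mathrm{pa}(v)$ is the set of parents of $v$. The state is $V(t)=(X(t),Z(t))$.

### 2.2 System model

For $t\ge0$, the system evolves by

$$
\begin{aligned}
X_i(t+1)&=f_i^t\big(V_{\mathrm{pa}(i)}(t)\big)+\omega_i(t+1), && i\in O,\\
Z_u(t+1)&=f_u^t\big(V_{\mathrm{pa}(u)}(t)\big), && u\in L.
\end{aligned}\tag{1}
$$

The mechanisms $f_v^t$ are real analytic everywhere and vanish at the origin, and $Z(0)=0$. The vectors $X(0),\omega(1),\omega(2),\dots$ are independent and have densities, and the noises have mean zero.

In the *time-invariant* model, which is that of [1] started at rest, $f_v^t$ does not depend on $t$. In the *time-varying* model it may.

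We assume that every latent node has an observed ancestor and an observed descendant. Any other latent node is identically zero or has no effect on $X$.

**Definition 1.** A system is *generic* if the Taylor coefficients of positive order of its mechanisms at the origin are algebraically independent over $\mathbb Q$. We count one mechanism per node in the time-invariant model, and one per node and time in the time-varying model.

Independent continuous random coefficients are generic with probability one. We impose genericity on both systems being compared. Without it, any linear change of latent coordinates would supply a competitor.

Call $\mathcal G$ *controllable* if every set of $k$ latent nodes has at least $k$ parents in total. Self-loops at the latent nodes suffice. By Lin's theorem [15], under our standing assumption this condition holds exactly when the latent state of a linear time-invariant system on $\mathcal G$ with generic weights is controllable from $X$. The same statement with children in place of parents characterizes observability.

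### 2.3 The Core of a Causal Structural Graph

Unroll $\mathcal G$ over $t\in\mathbb Z$. Its *variables* are the *inputs* $x_i(t)$, the *outputs* $y_i(t)$, and the *hidden variables* $z_u(t)$. The output $y_i(t)$ stands for $X_i(t)-\omega_i(t)$. Inputs and outputs are *visible*.

The *family* $F_{v,t}$ consists of a *head*, which is $y_v(t+1)$ or $z_v(t+1)$, and the parents $x_j(t)$ or $z_j(t)$ for $j\in\mathrm{pa}(v)$. An observed node without parents gets no outputs or families.

An element of a finite set $S$ of variables is a *source* of $S$ unless it heads a family contained in $S$. The number of sources is

$$\kappa(S)=|S|-\#\{\text{families contained in }S\}.$$

**Lemma 1.** Among the finite supersets of $S$ that minimize $\kappa$, there is a largest one, called the *closure* of $S$. It lies within $(m+2)|S|$ time steps of $S$.

*Proof.* Every variable is reached from an input by a path of at most $m+1$ edges. Walking back along this path, we see that each element of a set $S'$ has a source of $S'$ at most $m+1$ steps earlier. Thus $S'$ occupies at most $(m+2)\kappa(S')$ time instants.

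Split a minimizer into maximal runs of consecutive occupied instants. The function $\kappa$ is additive over the runs and positive on each, so every run meets $S$. This gives the bound. Since $\kappa$ is submodular, a union of minimizers is a minimizer. ∎

We will see that the closure consists of the variables that are locally functions of $S$. The *relation* $R_{v,t}$ is the closure of $F_{v,t}$. The *diagram* of $\mathcal G$ is its set of variables together with its relations, counted with multiplicity.

**Definition 2.** A *block* $(U,W)$ consists of a nonempty finite set $U$ of hidden variables and a set $W$ of $|U|$ relations such that:

1. the variables of $U$ can be matched to distinct relations of $W$ that contain them;
2. every relation outside $W$ that meets $U$ contains every relation of $W$.

To *remove* the block, delete $U$ and $W$, and erase $U$ from the remaining relations.

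Informally, the relations in $W$ serve only to define $U$, and every other user of $U$ could recompute it.

**Definition 3.** A *core* of $\mathcal G$ is obtained from its diagram by repeatedly removing a block together with all its time translates, until no block remains.

The next lemma shows that this makes sense. Each round deletes at least one latent process, so there are at most $m$ rounds.

**Lemma 2.** At every stage, if $(U,W)$ is a block, then $\bigcup W$ lies in a relation outside $W$ and meets no other translate of $U$. Hence the translates of the block share no matched variables or relations, and they can be removed one after another.

*Proof.* We maintain the property that each nonempty finite set $S$ of hidden variables meets more than $|S|$ relations. Initially, each element heads its own family, and a latest element is a parent in a further family.

Consider the removal of a block $(U,W)$ with $U\cap S=\emptyset$. If no relation of $W$ meets $S$, the count for $S$ is unchanged. Otherwise, every relation outside $W$ that meets $U$ also meets $S$. The property for $S\cup U$ then gives the property for $S$ after removal.

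Consequently, for any block, some relation $R\notin W$ meets $U$ and so contains $\bigcup W$. It belongs to no translate of $W$, because a nonempty finite set is not contained in a proper translate of itself. Suppose $\bigcup W$ meets the translate $U+k$, with $k\ne0$. Then $R$ contains $\bigcup W+k$, and inductively it contains $\bigcup W+jk$ for all $j\ge0$. This is impossible because $R$ is finite. ∎

**Definition 4.** An *isomorphism* of cores is a bijection of variables that fixes the visible ones, changes times by a bounded amount, and preserves the relations with their multiplicities. It is *stationary* if it commutes with the time shift.

**Example 1.** For the chain $X_1\to Z\to X_2$, both relations have the form $\{x_1(t),z(t+1),y_2(t+2)\}$. One copy forms a block with $z(t+1)$. The core records only a dependence at lag two.

## 3 Main Result

**Theorem 1.** Let $\mathcal G$ and $\mathcal G'$ have the same observed nodes and any numbers of latent nodes. Choose a core of each.

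**(a)** There are generic time-varying systems on $\mathcal G$ and $\mathcal G'$ with the same observed law if and only if the cores are isomorphic.

**(b)** If generic time-invariant systems on $\mathcal G$ and $\mathcal G'$ have the same observed law, then there is a stationary isomorphism between the cores. The converse holds when both graphs are controllable.

Taking $\mathcal G'=\mathcal G$ shows that the core does not depend on the order of removals, up to stationary isomorphism.

For necessity, we perturb one mechanism and show that a competing system can follow the perturbation using only mechanisms that have access to all its arguments. If the competitor lacks a corresponding mechanism, we obtain a perturbation that changes no output. Such a perturbation forces a block, which a core cannot contain.

### 3.1 Presentations

Fix a horizon $N$. Keep the inputs at times $0,\dots,N$ and their descendants up to time $N$. The other variables in this time range vanish identically. Lemma 1 holds for this truncated graph with the same proof.

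Each variable is an analytic function of the inputs. Let $K$ be the field of quotients of such analytic functions, with partial derivatives $\partial_i$ and gradient $\nabla$. We will repeatedly enlarge $K$ to fields on which the $\partial_i$ extend as commuting derivations.

Write $\langle S\rangle$ for the $K$-span of the gradients of a set $S$. Call $\theta$ a *function of* $S$ if $\nabla\theta\in\langle S\rangle$. Equivalently, every vector field $D=\sum a_i\partial_i$, with $a_i\in K$, that kills $S$ also kills $\theta$. The functions of $S$ therefore form a subfield that is algebraically closed in $K$. For a subspace $J$, put

$$
\mathcal F_J(S)=\begin{cases}\{\text{functions of }S\},&J\subseteq\langle S\rangle,\\ \{0\},&\text{otherwise.}\end{cases}
$$

Let $b$ be a tuple with independent gradients, and let $\theta$ be a function of $b$. Define $\theta_j$ by $\nabla\theta=\sum_j\theta_j\nabla b_j$. By symmetry of second derivatives, each $\theta_j$ is a function of $b$, and the iterated derivatives $\theta_\alpha$ are well defined.

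Let $\Omega$ be the space of Kähler differentials of $K$ over the field $\mathbb Q(x)$ generated by the inputs. Elements of $K$ are algebraically independent over $\mathbb Q(x)$ exactly when their differentials are linearly independent. The rule

$$\partial_i(p\,dq)=(\partial_ip)\,dq+p\,d(\partial_iq)$$

makes $\Omega$ a module over the ring $\mathcal D$ of differential operators with coefficients in $K$ [13]. Set $[\theta|b]=d\theta-\sum_j\theta_j\,db_j$. The product rule gives, for every vector field $D$,

$$D[\theta|b]=\sum_j(Db_j)\,[\theta_j|b].\tag{2}$$

Now let $E$ be a set of variables containing the visible ones. We use the following terms.

- A *dependency* is a vector $M\in K^E$ with $\sum_eM_e\nabla e=0$.
- A *circuit* is a minimal set of variables with dependent gradients.
- A *flat* is a subset of $E$ that contains every variable of $E$ that is a function of it.
- A *row* $r$ is a circuit $C_r$ with a chosen head $h_r$. We put $B_r=C_r\setminus\{h_r\}$ and write $P_r$ for the smallest flat containing $C_r$.

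Let $M_r$ be the dependency supported on $C_r$ with entry $1$ at $h_r$. Its entries are functions of $P_r$. Put $\varepsilon_{r,\alpha}=[(h_r)_\alpha|B_r]$, so that $\varepsilon_{r,0}=\sum_eM_{re}\,de$.

A *presentation* of $E$ is a collection of rows such that the $M_r$ span the dependencies and all the $\varepsilon_{r,\alpha}$ are linearly independent. In characteristic zero, this property survives enlargement of $K$.

**Lemma 3.** Fix a presentation. Let $r'$ be any row, and write $M_{r'}=\sum_r\tau_rM_r$.

(i) Each $\tau_r$ is a function of $P_{r'}$, and $\tau_r=0$ unless $P_r\subseteq P_{r'}$.

(ii) Every flat $P$ contains exactly $|P|-\dim\langle P\rangle$ rows of the presentation.

(iii) If $\tau_r\ne0$ and $C_{r'}\subseteq P_r$, then $P_{r'}=P_r$, and replacing $r$ by $r'$ gives a presentation.

*Proof.* Apply a vector field $D$ that kills $C_{r'}$ to $\varepsilon_{r',0}=\sum_r\tau_r\varepsilon_{r,0}$. By (2) and independence, $D\tau_r=0$, and $D$ kills $B_r$ whenever $\tau_r\ne0$. This proves (i).

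The dependencies supported in $P$ are spanned by circuits in $P$. By (i), the rows inside $P$ form a basis for them, which gives (ii).

For (iii), equality of the flats follows from (i). Work modulo the $\varepsilon$'s of the other rows, and represent $\varepsilon_{r,\alpha}$ by the monomial $\zeta^\alpha$. By (2), the leading form of $\varepsilon_{r',\alpha}$ is $\tau_r(H\zeta)^\alpha$, where $H$ is the invertible matrix of the change of coordinates between $B_r$ and $B_{r'}$. These forms are independent. ∎

**Lemma 4.** In a generic system, the inputs and all derivatives $(\partial^\alpha f_v^t)(V(t))$, $|\alpha|\ge0$, belonging to retained heads are algebraically independent over $\mathbb Q$. The set of all variables has a presentation whose flats $P_r$ are the closures of the families.

*Proof.* Suppose a polynomial identity holds. Its Taylor coefficients in the inputs are polynomials over $\mathbb Q$ in the Taylor coefficients of the mechanisms. By genericity, the identity holds for all polynomial mechanisms that vanish at the origin.

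Assign distinct nonzero values to the retained variables. Each mechanism is then evaluated at distinct nonzero points. Hermite interpolation realizes these values with any prescribed derivatives up to a given order. Hence the polynomial is zero.

For each family, choose a maximal set $B_r$ of parents with independent gradients, and let $h_r$ be the head. The derivative $(h_r)_\alpha$ is the corresponding derivative of the mechanism plus a correction. The correction involves only derivatives of earlier mechanisms, and derivatives of this mechanism that use a parent outside $B_r$.

By induction on time, all $(h_r)_\alpha$ are therefore algebraically independent over $\mathbb Q(x)$. In particular, no variable has zero gradient, and $B_r\cup\{h_r\}$ is a circuit. Each $\varepsilon_{r,\alpha}$ differs from $d(h_r)_\alpha$ by differentials of earlier heads, so the $\varepsilon_{r,\alpha}$ are independent. There is one row per non-input variable, so the rows span the dependencies.

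Finally, every set is a function of its sources, so $\kappa(S)\ge\dim\langle S\rangle$. A flat contains a family exactly when it contains its row, so Lemma 3(ii) gives equality for flats. The flat generated by $S$ is thus the largest minimizer in Lemma 1. ∎

### 3.2 Perturbing One Mechanism

Fix a presentation. We identify a derivation over $\mathbb Q(x)$ with the linear map it induces on $\Omega$.

**Lemma 5.** Let $w$ be a row, $J=\langle P_w\rangle$, and $\varphi$ a function of $P_w$. There is a derivation $\delta$ from $K$ into an enlargement of $K$ such that $\delta\varepsilon_{w,\alpha}=\varphi_\alpha$, $\delta\varepsilon_{r,\alpha}=0$ for $r\ne w$, and

$$\delta[\theta|b]\in\mathcal F_J(b)\tag{3}$$

for every tuple $b$ in $K$ with independent gradients and every function $\theta$ of $b$.

*Proof.* Let $\bar\Omega$ be the quotient of $\Omega$ by the span of the $\varepsilon_{r,\alpha}$ with $r\ne w$. Let $\Gamma\subseteq\bar\Omega$ be the span of the $\varepsilon_{w,\alpha}$. Both spans are $\mathcal D$-modules by (2). Let $\mathcal B\subseteq\bar\Omega$ be the submodule generated by all $[\theta|b]$ with $J\not\subseteq\langle b\rangle$. We claim that $\Gamma\cap\mathcal B=0$.

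Define the order of $\sum p_\alpha\varepsilon_{w,\alpha}$ as the largest $|\alpha|$ with $p_\alpha\ne0$. A vector field $D$ multiplies its leading form by $\sum_{e\in B_w}(De)\zeta_e$. So $D$ raises the order by at most one, and by exactly one if it does not kill $B_w$. Each generator of $\mathcal B$ is killed by a vector field of the latter kind: choose one that kills $b$ but not $B_w$.

Suppose $0\ne\mu\in\Gamma$ lies in the module generated by such generators $\beta_1,\dots,\beta_s$, killed by $D_1,\dots,D_s$. Let $\mathcal D_k$ denote the operators of order at most $k$, and put $\mathcal M_k=\sum_i\mathcal D_k\beta_i$. Operators commute up to lower order, so $\Pi=D_1\cdots D_s$ maps $\mathcal M_k$ into $\mathcal M_{k+s-1}$.

The graded module of this filtration is finitely generated over the polynomial ring $\operatorname{gr}\mathcal D$. By Hilbert's basis theorem, so is its graded submodule induced by $\mathcal D\mu$. Lifting generators gives a constant $c$ with

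$$\mathcal M_k\cap\mathcal D\mu\subseteq\mathcal D_{k+c}\,\mu\qquad\text{for all }k.$$

Hence $\Pi^l\mu$ has order at most $l(s-1)+O(1)$. But its order is at least $ls$. This contradiction proves the claim.

The map $\lambda:\Gamma\oplus\mathcal B\to K$ that sends $\varepsilon_{w,\alpha}$ to $\varphi_\alpha$ and $\mathcal B$ to zero is $\mathcal D$-linear. Divide the symmetric algebra of $\bar\Omega$ by the ideal generated by all $\mu-\lambda(\mu)$. The quotient is a polynomial ring over $K$ on which the $\partial_i$ act as commuting derivations. Take its field of fractions, and let $\delta\theta$ be the class of $d\theta$.

If $J\not\subseteq\langle b\rangle$, then (3) holds by construction. Otherwise it follows from (2), since every vector field that kills $b$ kills $\delta[\theta|b]$. ∎

The dependency expressing $\nabla e$ through the inputs is a combination of the $M_r$. Thus

$$de\in\operatorname{span}_K\{\varepsilon_{r,0}\}\qquad\text{for every }e\in E.\tag{4}$$

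**Lemma 6.**

(i) A function of two flats is a function of their intersection.

(ii) For each row $w$ and variable $q\in P_w$, there is a derivation $\Delta_{wq}$ with the following properties. It maps the functions of any flat $P$ into $\mathcal F_{\langle P_w\rangle}(P)$. It kills $M_r$ for $r\ne w$. It sends $M_w$ to $-p$, where $p$ is supported on $B_w$ and $\sum_ep_e\nabla e=\nabla q$.

(iii) A square submatrix of $M=(M_{re})$ is nonsingular if its nonzero entries contain a perfect matching.

*Proof.* (i) Let $p$ and $p'$ express $\nabla\theta$ in bases of the flats $P$ and $P'$. Write $p-p'=\sum_r\tau_rM_r$. If a row $w$ lies in neither flat, Lemma 5 with $\varphi=1$ gives

$$\sum_ep_e\,\delta e=\delta\theta=\sum_ep'_e\,\delta e,$$

so $\tau_w=0$. Therefore $p-\sum_{C_r\subseteq P}\tau_rM_r$ is supported on $P\cap P'$, and it still expresses $\nabla\theta$.

(ii) Let $\delta_1$ and $\delta_q$ come from Lemma 5 with $\varphi=1$ and $\varphi=q$. Put $\Delta_{wq}=\delta_q-q\delta_1$. By (4), this derivation kills every variable. The assertions now follow from (3) and from its values on the $\varepsilon_{r,\alpha}$ with $|\alpha|=1$.

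(iii) Taking $q\in B_w$ in (ii) shows that the nonzero entries other than the head entries are algebraically independent. Different perfect matchings thus contribute different monomials to the determinant. ∎

### 3.3 Blocks and Invisible Perturbations

We now regard the flats $P_r$ of a presentation as the relations of a diagram.

**Lemma 7.** If $(U,W)$ is a block, then $E\setminus U$ has a presentation with flats $P_r\setminus U$, $r\notin W$. The gradient spans of these flats are unchanged.

*Proof.* We first arrange that each circuit $C_w$, $w\in W$, contains its matched variable $u$. Suppose it does not. Take a circuit through $u$ in $B_w\cup\{u\}$, choose another element $e$ of it, and take a circuit through $u$ in $(C_w\setminus\{e\})\cup\{u\}$. With head $u$, their dependencies differ by a nonzero multiple of $M_w$. One of them therefore involves $M_w$, and it can replace $w$ by Lemma 3(iii).

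By Lemma 6(iii), $M_{W,U}$ is now nonsingular. Suppose $r\notin W$ and $C_r$ meets $U$. Subtract a combination of the rows in $W$ to clear the entries of $M_r$ on $U$. The result is supported in $P_r\setminus U$ and involves $M_r$. So some circuit in $P_r\setminus U$ involves $M_r$ and can replace $r$.

After these replacements, only the circuits in $W$ meet $U$. A dependency that vanishes on $U$ has zero coefficients on $W$. The other rows therefore form the required presentation. ∎

The next lemma is the main step.

**Lemma 8.** Let $w_0$ be a row and $J=\langle P_{w_0}\rangle$. Suppose that $\xi\in K^E$ vanishes on the visible variables and satisfies

$$M_r\xi\in\mathcal F_J(P_r)\ \text{ for all }r,\qquad M_{w_0}\xi\ne0.\tag{5}$$

Then there is a block $(U,W)$ with $U\subseteq\operatorname{supp}\xi$.

*Proof.* For $u\in\operatorname{supp}\xi$, let $A(u)$ be the smallest flat that contains $u$ and $P_{w_0}$ and of which $\xi_u$ is a function. It exists by Lemma 6(i). Call $u$ *local* if $A(u)\subseteq P_r$ whenever $u\in C_r$.

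Suppose a local $u$ belongs to $C_{w_0}$. Any $P_r$ containing $u$ contains a circuit through $u$. By Lemma 3(i), it contains a row of the presentation through $u$, and hence it contains $P_{w_0}$. So $(\{u\},\{w_0\})$ is a block.

Otherwise, set all local entries of $\xi$ to zero. This preserves (5). Let $\Sigma\ne\emptyset$ be the remaining support.

*An extremal set of variables.* Call a flat *stable* if it contains $A(u)$ whenever it contains $u\in\Sigma$. Let $Q(u)$ be the smallest stable flat containing $u$. Choose a maximal flat $Q$ among the $Q(u)$, $u\in\Sigma$, and put

$$T=\{u\in\Sigma:Q(u)=Q\},\qquad Y=\{r:C_r\cap T\ne\emptyset,\ P_r\text{ is not stable}\}.$$

Every element of $T$ is nonlocal, so it lies in a circuit of $Y$. If a circuit outside $Y$ meets $T$, its flat contains $Q$.

For $w\in Y$, choose $q\in\Sigma\cap P_w$ with $A(q)\not\subseteq P_w$. This means that

$$\xi_q\notin\mathcal F_J(P_w).\tag{6}$$

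By Lemma 6(ii), $\Delta_{wq}\xi_u\ne0$ requires $P_w\subseteq A(u)$. In that case $Q(u)$ meets $T$, so maximality gives $u\in T$ and $P_w\subseteq Q$.

Let $p$ be as in Lemma 6(ii). The unit vector at $q$ minus $p$ is either zero or the dependency of a row in $P_w$. Thus $\xi_q-p\xi\in\mathcal F_J(P_w)$, by Lemma 3(i) and (5). Applying $\Delta_{wq}$ to $M_r\xi$ now gives

$$M_{r,T}\,\Delta_{wq}\xi_T=\mathbf 1_{\{r=w\}}\,\xi_q+\gamma_r^w,\tag{7}$$

where $\gamma_r^w\in\mathcal F_J(P_r)$, and $\gamma_r^w=0$ unless $P_w\subseteq P_r$. Taking $r=w$ and using (6) shows that $\Delta_{wq}\xi_T\ne0$. Hence $P_w\subseteq Q$ for every $w\in Y$.

*Some nonempty $U\subseteq T$ meets at most $|U|$ circuits of $Y$.* Suppose not. Choose $w\in Y$ whose flat $S$ is maximal among those of $Y$, and let $Y_S$ be the rows of $Y$ with flat $S$. By Hall's theorem and Lemma 6(iii), $M_{Y\setminus\{w\},T}$ has full column rank. So there is a vector $\nu$ with $\nu^\top M_{Y,T}=0$ and $\nu_w=1$.

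Use the same $q$ for all $w'\in Y_S$. Multiply (7) by $\nu_r$ and sum over $r\in Y$. By maximality of $S$,

$$\nu_{w'}\xi_q+\sum_{r\in Y_S}\nu_r\gamma_r^{w'}=0\qquad(w'\in Y_S).$$

Thus $-\xi_q$ is an eigenvalue of a matrix with entries in $\mathcal F_J(S)$. This set is either $\{0\}$ or a relatively algebraically closed subfield. In both cases $\xi_q\in\mathcal F_J(S)$, contradicting (6).

*The block.* Take a minimal such $U$, and let $W$ be the rows of $Y$ whose circuits meet it. Every nonempty proper subset $U'$ of $U$ meets more than $|U'|$ of these circuits. By Hall's theorem, $U$ and $W$ are perfectly matched. So are $U\setminus\{u\}$ and $W\setminus\{w\}$, for all $u\in U$ and $w\in W$.

Let $r\notin W$ and $u\in P_r\cap U$. We must show that $P_r$ contains every flat of $W$. If $P_r$ contains a row outside $W$ whose circuit meets $U$, then $P_r\supseteq Q$, which suffices.

Otherwise $C_r$ misses $U$. Expand the dependency of the circuit through $u$ in $B_r\cup\{u\}$, with head $u$, as $\sum_s\tau_sM_s$. Only rows inside $P_r$ occur, so $\sum_{w\in W}\tau_wM_{w,U}$ is the unit vector at $u$. If some $\tau_w$ with $w\in W$ were zero, nonsingularity of $M_{W\setminus\{w\},U\setminus\{u\}}$ would make them all zero, which is impossible. Hence $P_w\subseteq P_r$ for all $w\in W$, by Lemma 3(i). ∎

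### 3.4 Proof of Necessity

Suppose two generic systems have the same observed law.

**Step 1: passing to the cores.** The output $y(t+1)$ is the conditional mean of $X(t+1)$ given its past. The past has a density and the outputs are analytic. So the two systems have the same outputs as elements of $K$.

Call a time *interior* if its distance from $0$ and $N$ exceeds a constant depending only on the two graphs. We enlarge this constant finitely many times below. By Lemma 1, truncation does not affect interior relations.

Starting from Lemma 4, perform the rounds that define each core, applying Lemma 7 only to interior translates. We obtain presentations of two sets $E$ and $E'$ whose diagrams agree with the cores in the interior.

Each flat $P_r$ has bounded extent in time. By Lemma 4, a variable depends on some input at most $m+1$ steps earlier, and it depends on no later input. Hence rows of the two presentations that have the same span lie at bounded distance in time.

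**Step 2: each interior span has the same multiplicity in both presentations.** Let $w_1,\dots,w_k$ be all the rows of $E$ with a given interior span $J$. Suppose $E'$ has fewer than $k$ rows with this span.

Apply Lemma 5 to $w_i$ with $\varphi=1$ to obtain $\delta_i$. By (3), $\delta_i\varepsilon_{r',0}\in\mathcal F_J(P_{r'})$ for every row $r'$ of $E'$. Linear algebra over the field of functions of $P_{w_1}$ gives coefficients $\lambda_i$ in that field, not all zero, such that $\delta=\sum_i\lambda_i\delta_i$ kills $\varepsilon_{r',0}$ for every row $r'$ with span $J$.

For each $r'$ whose span strictly contains $J$, apply Lemma 5 to $E'$ with $\varphi=\delta\varepsilon_{r',0}$ to obtain $\delta_{r'}$. Put

$$\delta^*=\delta-\sum_{r'}\delta_{r'}.$$

This derivation satisfies (3) and kills every $\varepsilon_{r',0}$. By (4), it kills all visible variables. Also $\delta_{r'}\varepsilon_{w_i,0}=0$ by (3). Therefore $\xi_e=\delta^*e$ satisfies

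$$M_r\xi\in\mathcal F_J(P_r)\ \text{ for all }r,\qquad M_{w_i}\xi=\lambda_i.$$

Lemma 8 yields a block with $U\subseteq\operatorname{supp}\xi$. It remains to show that this support is interior.

Define $\xi_e=\delta^*e$ on all variables of the first system, including the removed ones. By (3), $\xi$ satisfies the homogeneous linearized equation of every family whose span does not contain $J$. The exceptional families have closures containing $P_{w_1}$, so they lie in a bounded window around it. Before that window, $\xi=0$.

Suppose the equations are homogeneous from time $t_0$ on, but $\xi$ is nonzero at time $t_0+m^2$. Then it is nonzero at every intermediate time. Let $\Sigma$ be its support in $[t_0,t_0+m^2]$. Let $H$ be the matrix, on the columns $\Sigma$, of the equations within this interval that involve $\Sigma$. Then $H\xi_\Sigma=0$.

The rows of $H$ are independent. Indeed, each row $w$ has a non-head entry $H_{wq}$, and these entries are algebraically independent by Lemma 4. Extend $\partial/\partial H_{wq}$ to a derivation of $K$ and apply it to $H\xi_\Sigma=0$. If $\nu^\top H=0$, the result is $\nu_w\xi_q=0$, so $\nu=0$.

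Thus $H$ has fewer than $|\Sigma|$ rows. All but at most $m$ elements of $\Sigma$ head one of them. So fewer than $m$ rows have their head outside $\Sigma$.

On the other hand, start from an element of $\Sigma$ at each time $t_0+jm$, $0\le j<m$, and follow a path of at most $m$ edges to an output. Each path leaves $\Sigma$, which gives $m$ distinct rows with head outside $\Sigma$. This is a contradiction.

The support of $\xi$ is therefore interior, and the block found above is a block of the core. This is impossible. By symmetry, the multiplicities agree.

**Step 3: intersections.** Match interior rows that have equal spans. Let $P$ be the intersection of the flats of some interior rows, and let $P'$ be the intersection of their partners.

By Lemma 6(i), applied in each presentation, $\langle P\rangle=\langle P'\rangle$. So $P$ and $P'$ contain the same visible variables and, by Step 2, equally many rows. Lemma 3(ii) gives $|P|=|P'|$.

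**Step 4: the isomorphism.** The cores are periodic, and the matching has bounded displacement. Center the interior window at zero, let $N\to\infty$, and take a diagonal subsequence. This gives a bijection between all relations of the two cores that preserves the size and the visible elements of every finite intersection.

Every hidden variable lies in at least one relation and in finitely many. By inclusion–exclusion, the number of hidden variables that lie in exactly a prescribed set of relations is the same in both cores. Matching these variables gives an isomorphism.

In the time-invariant model, setting $x(0)=0$ shifts all variables by one time step. Suppose matched flats $P,P'$ have rank $k$. The Jacobian of $P\cup P'$ then has rank at most $k$ everywhere, including on $x(0)=0$. Their translates by $-1$ each have rank $k$, so these translates again have equal spans.

The matching can therefore be chosen to commute with the shift in the interior. For large $N$, extend it periodically, and match the hidden variables periodically as well. The resulting isomorphism is stationary. ∎

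### 3.5 Proof of Sufficiency

An *equation* for a relation is an analytic function of its variables that vanishes at the origin. We use functions of the form

$$\text{linear form}+e^{-|\zeta|^2}\sum_{|\alpha|\ge2}a_\alpha\zeta^\alpha,$$

with algebraically independent coefficients. We take the $a_\alpha$ so small that the series is entire and the remainder has uniformly small gradient.

A square system of nearly linear equations with nonsingular linear part has a unique global solution, by contraction. The solution is analytic and nearly linear in the remaining variables. Each function chosen below affects only finitely many square systems, so all smallness requirements can be met.

We also use the following fact. A rational map over $\mathbb Q$ with Zariski dense image sends algebraically independent tuples to algebraically independent tuples. We apply it to finitely many Taylor coefficients at a time.

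Choose generic equations for the relations of one core, and transport them to the other by the isomorphism. Then carry out the next two steps for each graph. In case (b), make all choices invariant under the time shift.

**Step 1: restoring the blocks.** Undo the rounds of removals in reverse order. For a block $(U,W)$, choose new generic equations for $W$. Their linear part in $U$ is nonsingular by the matching condition. This also holds in case (b), since by Lemma 2 no two relations of $W$ are translates of each other. Solve these equations for $U$ in terms of the rest of $\bigcup W$.

For every other relation $R$ that meets $U$ or its translates, choose a new generic function $g$ of $R$. Let $\bar g$ be obtained from $g$ by substituting the solutions for the restored variables. By the definition of a block, $\bar g$ involves only variables of $R$. Add $g-\bar g$ to the old equation of $R$.

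Solutions of the new equations correspond bijectively to solutions of the old ones, and this correspondence preserves vanishing in the remote past. Every collection of equations with nonsingular blocks arises in this way: take $g$ to be the desired equation and $\bar g$ the old one. Hence the new equations are generic.

**Step 2: obtaining mechanisms.** We now have generic equations for the full diagram. Fix $P=R_{v,t}$ and a maximal independent set $B$ of its parents, as in Lemma 4. By Lemmas 3 and 4, $P$ contains $|P|-|B|$ relations.

Their equations have nonsingular linear part in $P\setminus B$. It suffices to check one specialization, so take the equations of a linear system on the graph with generic weights. These equations are independent. Their solution space has dimension $|B|$ and projects onto the coordinates $B$, which proves nonsingularity. In case (b), Lin's theorem gives this surjectivity with time-invariant weights and with $B$ the whole parent set.

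Solve for the head as $\phi(B)$, and for the other parents as $\psi(B)$. With a new generic function $g$, define

$$f_v^t=\phi(B)+g(\text{parents})-g\big(B,\psi(B)\big).$$

Every generic system arises in this way, by using its own mechanisms as the equations and as $g$. So the constructed system is generic.

Every solution of the equations is a trajectory of this system. Conversely, the mechanisms inside $P$ also form a nonsingular, nearly linear square system. For each value of $B$ they have only one solution, which must be the one just constructed. Thus every trajectory solves the equations.

Finally, take any input sequence that vanishes before time zero. Its trajectory on $\mathcal G$ gives a solution on the core, and hence a trajectory on $\mathcal G'$ with the same inputs and outputs. The latter vanishes in the remote past, so $Z'(0)=0$. Driven by the same $X(0)$ and the same noise, the two systems produce the same observed process. This completes the proof of Theorem 1. ∎

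### 3.6 The Model with Self-Loops

When each process depends on its own past, the core often determines every edge.

**Corollary 1.** Suppose every node of $\mathcal G$ has a self-loop, and every node on a directed 2-cycle of latent nodes has an observed parent. Let generic time-invariant systems on $\mathcal G$ and $\mathcal G'$ have the same observed law. Then $\mathcal G'$ has at least $m$ latent nodes. If its latent nodes have self-loops, then $\mathcal G'=\mathcal G$ up to relabeling of the latent nodes.

*Proof.* We first describe the relations of any graph with latent self-loops. Every nonempty set of latent nodes has more parents than elements, and more children than elements.

Let $p_s$ count the inputs and hidden variables of $R_{v,t}$ at time $s$, and let $\sigma_s$ count the sources among them. Then

$$p_s\le\sigma_s+\max(p_{s-1}-1,0).$$

Hence $p_t\le\sum_{s\le t}\sigma_s$, strictly if $p_s>0$ for some $s<t$. But $\kappa(R_{v,t})\le|\mathrm{pa}(v)|\le p_t$. So $R_{v,t}$ consists exactly of the parents of $v$ at time $t$ and the later variables computed from them alone.

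*The diagram of $\mathcal G$ has no block.* Suppose $(U,W)$ is one. More than $|U|$ families have a parent in $U$, so one of their relations, starting at some time $s$, lies outside $W$. It contains $\bigcup W$, so no relation of $W$ starts before $s$.

Take $z_u(s)\in U$. Its matched relation is some $R_{w,s}$ with $u\in\mathrm{pa}(w)$. The relation $R_{u,s-1}$ meets $U$ and lies outside $W$, so it contains $R_{w,s}$. Therefore all parents of $w$ are latent, and all of their parents are parents of $u$.

The self-loop at $w$ shows that $w$ is latent and $w\to u$. Also $w\ne u$, since otherwise $u$ would have no observed ancestor. Thus $w$ lies on a latent 2-cycle and has no observed parent, contrary to assumption.

So the core of $\mathcal G$ retains all $m$ latent processes, and Theorem 1(b) gives the first claim.

*Recovering the edges.* If $\mathcal G'$ has latent self-loops, both linearizations are controllable and observable by Lin's theorem. They have the same impulse response, so they have the same latent dimension. No block was therefore removed from $\mathcal G'$ either.

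The stationary isomorphism has the form $z_u(t)\mapsto z'_{\pi(u)}(t+k_u)$. Suppose the smallest shift $k$ is negative, and let $k_u=k$. In either graph, the earliest layer of a relation has as many elements as its rank, and isomorphisms preserve rank by Lemma 3(ii). Applied to $R_{u,t}$, this forces every parent of $u$ to be latent with shift $k$. The nodes with shift $k$ then have no observed ancestor, a contradiction. The inverse isomorphism excludes positive shifts.

All times are thus preserved. Finally, $\mathrm{pa}(v)$ is the earliest layer of the smallest relation that starts at time $t$ and contains the head of $F_{v,t}$. So $\pi$ preserves all parent sets. ∎

## 4 Examples

**One observed process.** Let $n=1$. Give every node a self-loop, and make every latent node both a parent and a child of the observed node. Place any directed graph on the $m$ latent nodes. Corollary 1 shows that the law of the single observed process determines $m$ and this graph, among generic time-invariant systems with self-loops. In the linear example of Section 1, all edges between distinct latent nodes could be erased.

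**An undetectable edge.** Take one observed node $1$ and latent nodes $a,b,c$, with

$$\mathrm{pa}(1)=\{1,c\},\quad \mathrm{pa}(a)=\{1,a\},\quad \mathrm{pa}(b)=\{1,a,b,c\},\quad \mathrm{pa}(c)=\{b,c\}.$$

Let $\mathcal G'$ have the additional edge $a\to c$. In both graphs, $z_b(t)$ lies only in $R_{c,t}$, $R_{b,t}$ and $R_{b,t-1}$, and the first of these is contained in the other two. Removing this block leaves identical diagrams.

By Theorem 1(b), the two graphs carry generic time-invariant systems with the same law. The reason is that $b$ can perform the computation of $c$ one step in advance. So the 2-cycle condition in Corollary 1 cannot be dropped.

**More latent nodes than state dimensions.** Let latent nodes $a,b,c$ each have the observed parents $1,2$. Let observed nodes $3,4,5$ have parents $\{3,a\}$, $\{4,b\}$ and $\{5,c\}$.

At each time, the diagram has three copies of

$$\{x_1(t),x_2(t),z_a(t+1),z_b(t+1),z_c(t+1)\}$$

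and three relations of size three. By Lemma 2, a block could use only copies of the large relation. But each hidden variable also lies in a small relation, so there is no block. Every generic time-invariant explanation of the law therefore needs three latent processes, although the latent state stays on a surface.

## 5 Conclusion

For generic analytic mechanisms, the observed law of a system with noise-free latent processes determines the core of its graph. No finer graph invariant is determined in the time-varying model, or among controllable graphs in the time-invariant model. This answers, for generic systems, the question about latent interconnections raised in [1].

Two matters remain open. We have not proved the time-invariant converse for graphs that are not controllable, where the resting state may carry extra information. Our results also concern the exact law, and we give no estimator of the core from finite data.
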